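# Fuzzy Max-Min Classifiers with Continuous Fuzzy Sets Need $k$ Attributes only in Codimension $k-1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fuzzy max-min classifier labels a datum according to the rules that fire most strongly. Von Schmidt and Klawonn stated that, for two classes and continuous fuzzy sets with one-sided Taylor expansions, points with at most two relevant or semi-relevant attributes are dense in the common boundary of the classes. We show that this can fail next to an open region of ties, and we prove a corrected and stronger theorem. For $m$ attributes, any number of classes and arbitrary continuous fuzzy sets, the points where the decision locally needs at least $k$ attributes ($2\le k\le m$) form a closed set of topological dimension at most $m-k+1$. Two attributes therefore suffice on a dense open part of the class boundary, provided that unclassified regions count as a class. For $N$ rules on the unit cube, each with at most $\lambda$ monotone pieces in its premise, the set has $(m-k+1)$-dimensional measure at most $(14\lambda N/(k-1))^{k-1}$, independently of $m$. For $N\ge k$ and $\lambda\ge2$ this is optimal apart from the constant $14$.

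## 1 Introduction

Fuzzy rule systems with a real-valued output are usually studied as function approximators [10]. When the output is a class label, the corresponding question is geometric: which shapes can the boundaries between the classes have?

For max-min inference, Klawonn and Klement [5] showed that piecewise monotone boundaries in the plane can be reproduced exactly, whereas a hyperplane involving three or more attributes cannot. Kuncheva [6] extended the planar result to more general boundaries. Nürnberger et al. [7] compared the boundaries produced by different t-norms in two and three dimensions. More recently, Fernandez-Peralta et al. [3] measured the complexity of a fuzzy classifier by the size of an equivalent crisp rule base.

The closest earlier work is that of von Schmidt and Klawonn [9], who explain the result on hyperplanes by a local principle. They consider two classes and continuous fuzzy sets with one-sided Taylor expansions. Their main theorem states that, arbitrarily near any point where the classes meet, there is another such point at which at most two attributes affect the decision when changed one at a time. We know of no later strengthening of this statement. It gives no bound on the dimension or the measure of the exceptional set. As we shall see, it also needs an additional hypothesis on ties.

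In this paper we determine how large the set of points needing $k$ attributes can be, for every $k\ge2$. Continuity of the fuzzy sets alone forces its topological codimension to be at least $k-1$. The case $k=3$ yields a corrected two-attribute principle without Taylor expansions and for any number of classes. Its conclusion is also stronger, since two attributes determine the decision on a whole neighbourhood. For piecewise monotone fuzzy sets on the unit cube we then bound the measure of the set, and we give a construction that matches the bound up to a constant factor per codimension.

Section 2 fixes the model and gives a counterexample to the statement in [9]. Section 3 contains the definitions and the main theorem, which is proved in section 4. The appendix collects the tools from dimension theory and measure theory.

## 2 Fuzzy Max-Min Classification Systems

The data lie in a product $X=X_1\times\dots\times X_m$ of non-degenerate intervals. Neighbourhoods, interiors and closures are taken in $X$. We are given a finite non-empty set $\mathcal R$ of rules

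$$R:\ \text{If } x_1 \text{ is } \mu_R^{(1)} \text{ and } \dots \text{ and } x_m \text{ is } \mu_R^{(m)} \text{ then class is } \mathcal C_R .$$

Throughout the paper the fuzzy sets $\mu_R^{(i)}:X_i\to[0,1]$ are **continuous**. An attribute omitted from a premise carries the constant fuzzy set $1$. We put

$$\mu_R(p)=\min_i\mu_R^{(i)}(p_i),\qquad h(p)=\max_{R\in\mathcal R}\mu_R(p),\qquad \mathcal R_p=\{R\in\mathcal R\mid \mu_R(p)=h(p)\},$$

and say that the rules in $\mathcal R_p$ *win* at $p$.

A *decision* is any mapping $F$ on $X$ whose value $F(p)$ depends only on $\mathcal R_p$. Its finitely many values are called *labels*. The *standard decision* returns the class $\mathcal C$ if all winning rules have the consequent $\mathcal C$, and the label *unknown* otherwise. Breaking ties by a fixed order of the classes gives another decision.

Consider the standard decision for two classes $\mathcal C^+$ and $\mathcal C^-$, each identified with the open set of points assigned to it. Let $\mathcal D$ be the set of points labelled *unknown*. In the terminology of [9], a point $p$ in the closures of both classes is a *proper separating point*. Write $e_i$ for the $i$th unit vector. The attribute $x_i$ is

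- *relevant* at $p$ if, for all small $\delta>0$, one of the points $p\pm\delta e_i$ lies in $\mathcal C^+$ and the other in $\mathcal C^-$;
- *semi-relevant* for a class if, for all small $\delta>0$, at least one of them lies in this class and neither lies in the other;
- *irrelevant* if, for all small $\delta>0$, neither lies in a class.

Theorem 2 of [9] asserts that every neighbourhood of a proper separating point contains a proper separating point with at most two relevant or semi-relevant attributes. The following system satisfies the assumptions made there, but not the conclusion.

**Example 1** Let $m\ge3$ and $X=[-1,1]^m$. With $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, define the monotone, piecewise linear fuzzy sets

$$\mu(x)=\frac{1+x^+}{3},\qquad \tilde\mu(x)=\frac{1+2x^+}{3},\qquad \nu(x)=\frac{1+x^-}{3}.$$

Take the rules

- If $x_i$ is $\mu$ then class is $\mathcal C^+$ (for all $i$),
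- If $x_i$ is $\tilde\mu$ and $x_j$ is $\nu$ then class is $\mathcal C^+$ (for all $i\ne j$),
- If $x_j$ is $\nu$ then class is $\mathcal C^-$ (for all $j$).

Put $a=\max_i x_i^+$ and $b=\max_j x_j^-$. The largest firing degrees for the two classes are $(1+\max\{a,\min\{2a,b\}\})/3$ and $(1+b)/3$. Hence

$$\mathcal C^+=\{a>b\},\qquad \mathcal C^-=\{b>2a\}.$$

A point in both closures satisfies $a\ge b\ge2a$, so that $a=b=0$. For $0<\delta\le1$ and every $i$ we have $\delta e_i\in\mathcal C^+$ and $-\delta e_i\in\mathcal C^-$. Thus the origin is the only proper separating point, and all $m$ attributes are relevant there.

In this example the construction of [9, section 4.2] moves from the origin to a point $\delta e_i-\delta e_j$. The firing degree of the corresponding rule with two conditions is unaffected by either change alone, but it rises when both are made. The new point lies between $\mathcal C^+$ and an open region of ties, away from $\mathcal C^-$. We shall therefore treat a region of ties like any other class.

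## 3 Basic Definitions

We fix a system and a decision $F$.

**Definition 1** *A set $I\subseteq\{1,\dots,m\}$ determines $F$ near $p$ if $p$ has a neighbourhood in which any two points that agree in the coordinates from $I$ have the same label. The rank of $p$ is the least size of such a set. We write $Z_k$ for the set of points of rank at least $k$.*

Lower bounds on the rank come from a simple observation. If every neighbourhood of $p$ contains two points that differ only in $x_i$ and have different labels, then $i$ belongs to every set that determines $F$ near $p$.

**Definition 2** *For a label $c$ let $V_c$ be the interior of $F^{-1}(c)$. The class boundary $\mathcal B$ consists of the points that lie in $\overline{V_c}$ for at least two labels $c$.*

We write $\dim$ for topological dimension and $\mathcal H^n$ for $n$-dimensional Hausdorff measure. The properties (D1)–(D4) of $\dim$ used below are stated in the appendix.

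**Lemma 1** *If $U$ is a neighbourhood of a point $p\in\mathcal B$, then $\dim(\mathcal B\cap U)\ge m-1$.*

**Proof:** The set on which a given rule wins is closed, so its boundary is nowhere dense. Outside these finitely many boundaries $F$ is locally constant. Hence the finitely many sets $\overline{V_c}$ cover $X$.

Choose a box-shaped neighbourhood of $p$ inside $U$, and let $Q$ be its interior in $\mathbb R^m$. Then $Q$ meets at least two of the sets $V_c$, and no $V_c$ meets $\mathcal B$. The sets $(\overline{V_c}\cap Q)\setminus\mathcal B$ therefore partition $Q\setminus\mathcal B$ into finitely many relatively closed sets, at least two of them non-empty. So $Q\setminus\mathcal B$ is disconnected. Since $Q$ is homeomorphic to $\mathbb R^m$, (D4) applies. □

For the quantitative part we need a measure of the length of a rule. The word *monotone* is always meant in the weak sense.

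**Definition 3** *Suppose that a non-constant fuzzy set on $[0,1]$ is piecewise monotone. Fix a subdivision of $[0,1]$ into the least possible number of closed intervals on which it is monotone. These intervals are its flanks. A constant fuzzy set has no flanks. The flanks of a rule are those of its $m$ fuzzy sets taken together.*

A rule with $\ell$ triangular, trapezoidal or Gaussian conditions has at most $2\ell$ flanks. The fuzzy sets admitted in [9] also have finitely many flanks on $[0,1]$. Indeed, a one-sided power series is monotone on a small interval on that side, and $[0,1]$ is compact.

**Theorem 2 (main theorem)** *Consider a max-min system with continuous fuzzy sets and any decision $F$. Let $2\le k\le m$.*

1. *The set $Z_k$ is closed and $\dim Z_k\le m-k+1$.*

2. *The points of $\mathcal B$ of rank at most two form a dense, relatively open subset of $\mathcal B$.*

3. *If $X=[0,1]^m$, the fuzzy sets are piecewise monotone, and there are at most $N$ rules with at most $\lambda$ flanks each, then*
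$$\mathcal H^{m-k+1}(Z_k)\le\left(\frac{14\,\lambda N}{k-1}\right)^{k-1}.$$

4. *For all integers $N\ge k$ and $\lambda\ge2$ there is a system as in part 3, with two classes and piecewise linear fuzzy sets, whose standard decision satisfies $\dim Z_k=m-k+1$ and*
$$\mathcal H^{m-k+1}(Z_k)\ge\left(\frac{\lambda N}{3(k-1)}\right)^{k-1}.$$

Part 2 contains the corrected form of the theorem in [9].

**Corollary 3** *Consider the standard decision for two classes and continuous fuzzy sets. Every neighbourhood of a proper separating point $p$ contains a point $p'\in\mathcal B$ of rank at most two. If $p$ is not in the closure of the interior of $\mathcal D$, then $p'$ can be chosen to be a proper separating point at which at least $m-2$ attributes are irrelevant.*

**Proof:** Both classes are open, so $p\in\mathcal B$ and part 2 applies. Under the additional hypothesis, all points of $\mathcal B$ near $p$ lie in the closures of both classes. An attribute outside a set that determines $F$ near $p'$ is irrelevant at $p'$. □

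Piecewise monotonicity cannot be replaced by smoothness in part 3, and topological dimension cannot be replaced by Hausdorff dimension in part 1.

**Example 2** Let $K\subset(0,1)$ be a Cantor set of length greater than $1-\varepsilon$, constructed by repeatedly removing middle intervals. Adding bump functions of rapidly decreasing heights gives a $C^\infty$ function $\varphi:[0,1]\to[-\frac12,\frac12]$ that vanishes on $K$, is positive on the gaps of odd generation and is negative on those of even generation. It takes both signs near each point of $K$.

Use the $m$ rules "If $x_i$ is $\frac12+\varphi$ then class is $\mathcal C^+$" and one rule for $\mathcal C^-$ with constant firing degree $\frac12$. Arbitrarily near a point of $K^m$ we can make $\varphi(x_j)<0$ for all $j\ne i$ and then obtain either class by varying $x_i$. Thus $K^m\subseteq Z_m$, and $Z_m$ has volume greater than $(1-\varepsilon)^m$.

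**Remark 1** The cases $k>3$ give obstructions that the two-attribute principle does not detect. For $m\ge4$, the region $\{x_1>x_2,\ x_3>x_4\}$ in the unit cube is described by two attributes near a dense open set of its boundary points. Nevertheless, it cannot be a class of a max-min system with continuous fuzzy sets. Otherwise the interior points of the cube with $x_1=x_2$ and $x_3=x_4$ would form a subset of $Z_4$ of dimension $m-2$.

## 4 Bounding the Set of Points that Need $k$ Attributes

We first replace the rank by a quantity that can be read off the rules. The next definition refines the notion of a dominating variable from [9], and Lemma 4 extends the informal argument given in section 2 of that paper.

**Definition 4** *Let $K_R^{(i)}$ be the closed set of points of $X_i$ that have no neighbourhood on which $\mu_R^{(i)}$ is constant. The attribute $x_i$ is active at $p$ if, for some rule $R$,*

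$$\mu_R^{(i)}(p_i)=\mu_R(p)=h(p)\quad\text{and}\quad p_i\in K_R^{(i)}. \tag{1}$$

*We write $E_k$ for the set of points with at least $k$ active attributes.*

Condition (1) defines a closed set, so $E_k$ is closed.

**Lemma 4** *The attributes active at $p$ determine $F$ near $p$. In particular, $Z_k\subseteq E_k$.*

**Proof:** By continuity, in a small neighbourhood of $p$ only rules from $\mathcal R_p$ can win. For each such rule the minimum defining $\mu_R$ is attained there only at indices $i$ with $\mu_R^{(i)}(p_i)=h(p)$. If such an index is not active, then $\mu_R^{(i)}$ is constant near $p_i$. On a smaller neighbourhood, the firing degrees of the rules in $\mathcal R_p$ thus depend only on the active attributes. The same then holds for the set of winning rules and for $F$. □

### 4.1 First case: Arbitrary continuous fuzzy sets

We prove parts 1 and 2. A set that determines $F$ near $p$ also determines $F$ near all points sufficiently close to $p$. Hence $Z_k$ is closed.

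Choose a set $I$ of $k$ indices and, for each $i\in I$, a rule $R_i$. Write $u_i=\mu_{R_i}^{(i)}$ and $K_i=K_{R_i}^{(i)}$, and let

$$\Gamma=\Big\{y\in\prod_{i\in I}K_i\ \Big|\ \text{the values } u_i(y_i),\ i\in I,\text{ are all equal}\Big\}.$$

By (1), the finitely many closed sets $\Gamma\times\prod_{j\notin I}X_j$ obtained in this way cover $E_k$.

Map $y\in\Gamma$ to the common value of the $u_i(y_i)$. The fibre over $t$ is the product of the sets $K_i\cap u_i^{-1}(t)$. None of these sets contains a non-degenerate interval, since $u_i$ would be constant near an inner point of it, and this point would not belong to $K_i$. By (D1) and (D2), each fibre has dimension at most $0$.

By (D3), every compact subset of $\Gamma$ now has dimension at most $1$. As $\Gamma$ is a countable union of compact sets, (D2) gives $\dim\Gamma\le1$. Applying (D2) again, together with Lemma 4, we obtain

$$\dim Z_k\le\dim E_k\le 1+(m-k).$$

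This proves part 1.

Part 2 is trivial for $m\le2$. For $m\ge3$, the set $Z_3$ is closed and has dimension at most $m-2$. By Lemma 1 it cannot contain $\mathcal B\cap U$ for any neighbourhood $U$ of a point of $\mathcal B$. So $\mathcal B\setminus Z_3$ is open and dense in $\mathcal B$. □

### 4.2 Second case: Rules with finitely many flanks

We now assume the hypotheses of part 3 and put

$$d=k-1,\qquad L=\lambda N.$$

Each choice of $k$ flanks on different attributes gives a curve along which the $k$ membership degrees agree. Adding the lengths of all these curves would give a bound of order $L^k$. To obtain $L^{k-1}$ we use the fact that the rules involved have to win. We count the points of $E_k$ in $d$-dimensional slices parallel to the axes.

#### 4.2.1 Regular levels and slices

Let $\lambda_{R,j}$ be the number of flanks of $\mu_R^{(j)}$, and let $L_j=\sum_R\lambda_{R,j}$. Then $\sum_jL_j\le L$. Whenever we specify a flank, this includes the rule and the attribute to which it belongs.

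The *grid points* of attribute $j$ are $0$, $1$ and the end points of all flanks on this attribute. They cut $[0,1]$ into open *grid intervals*, on each of which all the $\mu_R^{(j)}$ are monotone. If $L_j\ge1$, there are at most $L_j$ grid intervals.

A level $t$ is *regular* if no fuzzy set of the system takes the value $t$ at a grid point of its attribute or throughout a non-degenerate interval. Only countably many levels are not regular. We shall use the following immediate consequence repeatedly.

**Remark 2** A fuzzy set that takes a regular value $t$ is not constant, and it takes this value at most once on each flank. Such a point lies in a grid interval. Within this interval the fuzzy set is greater than $t$ on one side of the point and less than $t$ on the other.

Fix a set $J$ of $d$ indices and values $z_i\in[0,1]$ for all $i\notin J$. The points with these values form a *slice* with free coordinates $y=(y_j)_{j\in J}$. On the slice,

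$$\mu_R(y)=\min\Big\{c_R,\ \min_{j\in J}\mu_R^{(j)}(y_j)\Big\},\qquad\text{where}\quad c_R=\min_{i\notin J}\mu_R^{(i)}(z_i).$$

**Definition 5** *A rule $R$ that wins at $y$ serves the index $j\in J$ if $\mu_R^{(j)}(y_j)=h(y)$. It serves the additional index $0$ if $c_R=h(y)$. The point $y$ is a vertex of the slice if $h(y)$ is regular and every index in $J\cup\{0\}$ is served by some winning rule.*

#### 4.2.2 Counting the vertices

Define

$$\alpha_J=\prod_{j\in J}L_j,\qquad \beta_J=N\sum_{\substack{i,l\in J\\ i\ne l}}\Big(\sum_{R}\lambda_{R,i}\lambda_{R,l}\Big)\prod_{j\in J\setminus\{i,l\}}L_j ,$$

where the sum runs over ordered pairs.

The next proof assigns to each vertex a record that nearly determines it. Charging arguments for vertices are customary for unions of boxes and related Voronoi diagrams [1]. Cells in which a box is constrained in only one coordinate, as in the third case below, are used in [8]. No result of these papers is needed.

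**Lemma 5** *Every slice with free coordinates $J$ has at most $(2^d+3d)\alpha_J+3\beta_J$ vertices.*

**Proof:** If $L_j=0$ for some $j\in J$, there is no vertex. Otherwise let $y$ be a vertex and $t=h(y)$. For each $j\in J\cup\{0\}$ we choose a rule $R_j$ serving $j$. For $j\in J$ let $f_j$ be the flank of $\mu_{R_j}^{(j)}$ containing $y_j$, and let $G_j$ be the grid interval containing $y_j$. The rule $R_0$ determines $t=c_{R_0}$. By Remark 2, $t$ and $f_j$ determine $y_j$.

*(a) Some rule serves two indices.* We choose this rule for both of them, and record the two indices, the rule $R_0$ and all the $f_j$. This record determines $y$.

If the two indices are $0$ and $i\in J$, then $f_i$ already specifies $R_0$, so there are at most $d\alpha_J$ records. If both lie in $J$, two of the flanks belong to the same rule, so there are at most $\beta_J$ records. This case contributes at most $d\alpha_J+\beta_J$ vertices.

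At every remaining vertex no rule serves two indices. Hence

$$c_{R_i}>t\quad\text{and}\quad\mu_{R_l}^{(i)}(y_i)>t\qquad\text{for all } i\in J,\ l\in J\cup\{0\},\ l\ne i. \tag{2}$$

*(b) For some $i\in J$ and $l\in J\cup\{0\}$ with $l\ne i$, the fuzzy set $\mu_{R_l}^{(i)}$ takes the value $t$ in $G_i$.* We record $i$, $l$, $R_0$, the flanks $f_j$ for $j\in J\setminus\{i\}$, and the flank of $\mu_{R_l}^{(i)}$ containing $G_i$.

If $l=0$, the last flank specifies $R_0$, which gives at most $d\alpha_J$ records. If $l\in J$, it belongs to the same rule as $f_l$, which gives at most $\beta_J$ records.

The record determines $t$ and all $y_j$ with $j\ne i$. It also determines $G_i$, as the grid interval containing the unique point of level $t$ on the last flank. Let the $i$th coordinate run through $G_i$ while the others stay fixed. Along this segment every firing degree is the minimum of a constant and a monotone function, and is therefore monotone. The part $T$ of the segment on which $h\le t$ is thus an intersection of intervals. So $T$ is an interval, it is determined by the record, and it contains $y$.

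By (2) and Remark 2, the rule $R_i$ fires to a degree greater than $t$ on one side of $y$ in the segment. Therefore $y$ is an end point of $T$. Each record belongs to at most two vertices, and this case contributes at most $2d\alpha_J+2\beta_J$ vertices.

*(c) Neither (a) nor (b) applies.* By (2) and the intermediate value theorem, $\mu_{R_l}^{(i)}>t$ throughout $G_i$ whenever $l\ne i$. In particular, $R_0$ has the constant firing degree $t$ on the cell $G=\prod_{j\in J}G_j$. Thus $t$ is the minimum of $h$ on $G$, and $y$ belongs to the set $M_G$ of points of $G$ where this minimum is attained. This set depends only on the cell.

For $j\in J$, the rule $R_j$ fires to a degree greater than $t$ at every point of $G$ whose $j$th coordinate lies on a certain side of $y_j$. Hence $y_j$ is the least or the greatest $j$th coordinate occurring in $M_G$. This leaves at most $2^d$ possibilities for $y$ in each cell. There are at most $\alpha_J$ cells, so this case contributes at most $2^d\alpha_J$ vertices.

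Adding the three contributions proves the lemma. □

#### 4.2.3 Summing over the slices

Lemma 6 in the appendix converts the count of vertices into a bound on the measure:

$$\mathcal H^{m-d}(E_k)\le\sum_{|J|=d}\big((2^d+3d)\alpha_J+3\beta_J\big).$$

Expanding $(\sum_jL_j)^d$ shows that $\sum_J\alpha_J\le L^d/d!$. For $d=1$ all $\beta_J$ vanish. For $d\ge2$ we get in the same way

$$\sum_J\beta_J\le N\sum_R\Big(\sum_i\lambda_{R,i}\Big)^2\frac{L^{d-2}}{(d-2)!}\le d(d-1)\frac{L^d}{d!}.$$

Now use Lemma 4 and the inequalities $2^d+3d^2\le5^d$ and $d!\ge(d/e)^d$. They give

$$\mathcal H^{m-d}(Z_k)\le(2^d+3d^2)\frac{L^d}{d!}\le\Big(\frac{5eL}{d}\Big)^d\le\Big(\frac{14L}{d}\Big)^d. \tag{3}$$

This proves part 3. □

### 4.3 A system that matches the bounds

It remains to prove part 4. Let

$$d=k-1,\qquad n=\Big\lfloor\frac{N-1}{d}\Big\rfloor,\qquad q=\Big\lfloor\frac\lambda2\Big\rfloor,\qquad \psi(x)=2\operatorname{dist}(nqx,\mathbb Z).$$

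On $[0,1]$ the graph of $\psi$ consists of $nq$ triangles of height one. For $s=1,\dots,n$ let $\psi_s$ equal $\psi$ on $[\frac{s-1}n,\frac sn]$ and vanish elsewhere. This fuzzy set is continuous and has $2q\le\lambda$ flanks. Take the $nd+1\le N$ rules

- If $x_j$ is $\psi_s$ then class is $\mathcal C^+$ (for $1\le j\le d$ and $1\le s\le n$),
- If $x_k$ is $\iota$ then class is $\mathcal C^-$, where $\iota(x)=x$.

The standard decision compares $\max_{j\le d}\psi(x_j)$ with $x_k$. Consider the set

$$S=\{x\in[0,1]^m\mid \psi(x_1)=\dots=\psi(x_d)=x_k,\ 0<x_k<1\}.$$

At a point of $S$, an arbitrarily small change of $x_k$ produces either class. For $j\le d$, first move the other coordinates among $x_1,\dots,x_d$ slightly so that their $\psi$-values decrease. A small change of $x_j$ then produces either class. Hence $S\subseteq Z_k$.

The set $S$ is the disjoint union of $(2nq)^d$ convex sets of dimension $m-k+1$, one for each choice of $d$ linear pieces of $\psi$. With part 1 this gives $\dim Z_k=m-k+1$. Deleting the first $d$ coordinates maps each of these convex sets onto $(0,1)\times[0,1]^{m-k}$, so each has measure at least one.

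Finally, $n\ge1$ and $N\le(n+1)d\le2nd$, while $2q\ge2\lambda/3$. Therefore

$$\mathcal H^{m-k+1}(Z_k)\ge(2nq)^d\ge\Big(\frac{\lambda N}{3d}\Big)^d .$$

This completes the proof of the main theorem. □

## 5 Conclusions

The two-attribute principle proposed in [9] holds for all continuous fuzzy sets and any number of classes, once regions of ties are counted as a class or the ties are broken in a fixed way. It is one case of a general restriction: a decision can need $k$ attributes only on a set of topological codimension at least $k-1$.

For continuous, piecewise monotone fuzzy sets on the unit cube, the measure of this set is bounded in terms of the number and the length of the rules, whatever the number of attributes. For example, when $m\ge3$, inequality (3) shows that the points without a local two-attribute description have $(m-2)$-dimensional measure at most $8(\lambda N)^2$. They therefore contribute nothing to the area of the class boundary. Without piecewise monotonicity they remain topologically small, but Example 2 shows that they can fill nearly the whole volume of the cube.

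## 6 Appendix

We use the following facts about the topological dimension of separable metric spaces, all from [4].

- **(D1)** Dimension does not increase on passing to a subspace, and an $n$-dimensional box has dimension $n$. A subset of $\mathbb R$ containing no non-degenerate interval has dimension at most $0$ (Chapters II–IV).
- **(D2)** A countable union of closed subsets of dimension at most $n$ has dimension at most $n$. For non-empty spaces, $\dim(A\times B)\le\dim A+\dim B$ (Theorems III 2 and III 4).
- **(D3)** If $A$ is compact and all fibres of a continuous mapping $A\to B$ have dimension at most $0$, then $\dim A\le\dim B$ (Theorem VI 7).
- **(D4)** A subset of dimension at most $m-2$ does not disconnect $\mathbb R^m$ (Theorem IV 4).

For $J\subseteq\{1,\dots,m\}$ let $\pi_J$ be the projection that deletes the coordinates in $J$. We also need the following case of [2, Theorem 3.2.27]. If $1\le d<m$ and a Borel set $E\subseteq\mathbb R^m$ is covered by finitely many Lipschitz images of bounded subsets of $\mathbb R^{m-d}$, then

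$$\mathcal H^{m-d}(E)\le\sum_{|J|=d}\ \int_{\mathbb R^{m-d}}\#\big(E\cap\pi_J^{-1}(z)\big)\,dz. \tag{4}$$

**Lemma 6** *In the setting of section 4.2, suppose that every slice with free coordinates $J$ has at most $n_J$ vertices. Then $\mathcal H^{m-d}(E_k)\le\sum_{|J|=d}n_J$.*

**Proof:** We first discard the levels that are not regular. The set on which a piecewise monotone fuzzy set $\mu_R^{(i)}$ equals $t$ is a finite union of points and intervals. Only finitely many of its points belong to $K_R^{(i)}$. Hence $E_k\cap h^{-1}(t)$ lies in finitely many affine subspaces of dimension $m-k=m-d-1$, and is a null set for $\mathcal H^{m-d}$. Since only countably many levels are not regular, it suffices to bound the measure of the Borel set

$$E=\{p\in E_k\mid h(p)\text{ is regular}\}.$$

Choose a set $I$ of $k$ indices and one flank on each attribute in $I$. Let $\Gamma$ be the set of points in the product of these flanks at which the $k$ fuzzy sets take a common regular value. Call $\Gamma\times[0,1]^{m-k}$ a *piece of type $I$*. There are finitely many pieces. If the attributes in $I$ are active at $p\in E$, then $p$ lies in a piece of type $I$.

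Put $\sigma_i=1$ if the chosen fuzzy set on attribute $i$ is non-decreasing on its flank, and $\sigma_i=-1$ otherwise. Two points $y,y'\in\Gamma$ of equal level coincide. If $y$ has the smaller level, then $\sigma_iy_i<\sigma_iy_i'$ for all $i\in I$. Thus in all cases

$$\Big|\sum_{i\in I}\sigma_iy_i-\sum_{i\in I}\sigma_iy_i'\Big|=\sum_{i\in I}|y_i-y_i'|.$$

The mapping $y\mapsto\sum_i\sigma_iy_i$ therefore has a Lipschitz inverse on its image. So $\Gamma$ is a Lipschitz image of a bounded subset of $\mathbb R$, each piece is a Lipschitz image of a bounded subset of $\mathbb R^{m-d}$, and (4) applies to $E$.

Fix $J$ with $|J|=d$. If $J\not\subseteq I$, then $|I\setminus J|\ge2$. The projection of $\Gamma$ to the coordinates in $I\setminus J$ is again a Lipschitz image of a subset of $\mathbb R$, so it has Lebesgue measure zero. Consequently $\pi_J$ maps every piece of such a type to a null set in $\mathbb R^{m-d}$.

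Let $z$ lie outside these finitely many null sets, and let $p\in E$ satisfy $\pi_J(p)=z$. Choose a set $I$ of $k$ attributes active at $p$. By the choice of $z$ we have $J\subseteq I$, so (1) shows that every $j\in J$ is served at $p$. For the remaining index $i\in I\setminus J$, (1) gives a winning rule $R$ with $\mu_R^{(i)}(z_i)=h(p)$. This rule has $c_R=h(p)$ and serves $0$. Hence $p$ is a vertex of its slice.

The integrand for $J$ in (4) is thus at most $n_J$ almost everywhere, and it vanishes outside $[0,1]^{m-d}$. The lemma follows. □
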